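# WHEN DOES FASTER CHANGE DISCOURAGE EXPERIMENTATION?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the range of validity of a conjecture of Keller and Rady: that a discounting monopolist whose demand switches between two linear curves experiments less, at each belief, when switches are more frequent. Apart from borderline cases which they also set aside, the conjecture holds for all discount rates if and only if two conditions are met. First, the two full-information quantities lie on the same side of the intersection of the demand curves, at distances that differ by at most a factor of two. Second, neither slope exceeds three times the long-run average slope. In particular, every pair of curves with a confounding belief gives a counterexample at some discount rates and beliefs. For suitable parameters, faster switching multiplies experimentation by an arbitrarily large factor.

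Keywords: Monopoly Experimentation, Hidden Markov State, Comparative Statics

JEL classification: D83, C61, D42

## Introduction

We consider a monopolist who learns about a changing demand curve by producing more, or less, than the quantity that maximises current profit. The setting is that of Keller and Rady (1997), henceforth KR.¹ Demand alternates at random between two known straight lines, prices are observed with noise, and experimentation is measured by the distance between the optimal and the myopic quantity.

Information goes out of date more quickly when demand switches more often. Must the monopolist then experiment less at any given belief? If not, for which demand curves does he do so? And how large can an effect in the opposite direction be?

For curves that do not cross within the range of myopic quantities, KR prove that experimentation falls with the discount rate and with the level of noise. They prove that it falls with the switching intensity only in the absence of discounting (their Theorem 5.2). They conjecture that discounting makes no difference (their footnote 23). They also report numerical evidence for the same property in their main case, where the curves do cross in that range (their Section 4.5).

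Our main result says exactly how far this comparative statics result can be extended. Let $z_0$ and $z_1$ be the signed distances of the two full-information quantities from the quantity at which the curves cross. Borderline cases aside, experimentation decreases in the switching intensity, at all beliefs and all positive discount rates, if and only if

$$\tfrac12\le z_0/z_1\le 2\qquad\text{and}\qquad \text{each slope is at most three times the long-run average slope.}$$

In KR's main case $z_0/z_1$ is negative. The conjecture therefore fails there for every pair of demand curves, including the pair in their figures.

Switching has two effects on the value of information. It shrinks any difference in beliefs that an experiment creates, which is the obsolescence behind the conjecture. It also carries the belief towards its long-run mean, possibly into a region where information matters much more. The two conditions ensure that the first effect always prevails. Across demand curves, there is no bound on the second: a monopolist who is more impatient, observes noisier prices and faces faster switching can experiment arbitrarily many times as much as another who faces the same curves and holds the same belief.

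The study of monopoly experimentation goes back to Rothschild (1974) and McLennan (1984). Balvers and Cosimano (1990) and Rustichini and Wolinsky (1995) allow demand to change. The idea that instability can encourage learning is familiar from other models. Barilla (2025) finds opposing effects of volatility on costly information acquisition. Davies (2026) shows that steady-state uncertainty about a Gaussian state can rise or fall with its persistence. Piray (2026) proves that the exploration bonus of a Gaussian random-walk arm is non-decreasing in its volatility. These results do not cover the KR model, for which we know of no earlier proof or disproof of the conjecture.

We take two ideas from KR. One is the reduction of monotonicity to a curvature inequality in their footnote 23. The other is the comparison of the adjusted value function with a family of level curves in their Appendix F. The new ingredients are a supersolution that works right up to the constants two and three, and a rescaling argument at the boundary between their two experimentation regimes.

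Section 1 presents the model, and Section 2 collects the facts about the Bellman equation that we need. Section 3 states and proves the characterisation. Section 4 shows that the adverse effect can be arbitrarily large, and Section 5 concludes. Two technical arguments are given in appendices.

¹ The paper was published as Keller and Rady (1999). All references to numbered statements are to the version of July 1997.

## 1 The Model

There are two states, $k=0,1$. The monopolist has zero costs and chooses quantities from a compact interval $Q$. When he produces $q$ in state $k$, the cumulative price grows by $(\alpha_k-\beta_kq)\,dt$ plus $\sigma$ times the increment of a standard Wiener process. The constants $\alpha_k$, $\beta_k$ and $\sigma$ are positive. He observes prices but not the state, and discounts revenues at the rate $r>0$.

The state jumps from 0 to 1 at the rate $\Lambda\tilde\pi$, and back at the rate $\Lambda(1-\tilde\pi)$. The invariant belief $\tilde\pi\in\,]0,1[$ is held fixed while the switching intensity $\Lambda\ge0$ varies.

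Let $\pi$ be the posterior probability of state 1, and let $\alpha(\pi)$ and $\beta(\pi)$ be the expected intercept and slope. The myopic quantity is $q^m(\pi)=\alpha(\pi)/2\beta(\pi)$, and $Q$ contains its range. We assume $\Delta\beta=\beta_1-\beta_0\ne0$, so the curves cross at the *confounding quantity* $\hat q=(\alpha_1-\alpha_0)/\Delta\beta$. Put

$$z_k=q^m(k)-\hat q .$$

If $z_0z_1<0$, there is a *confounding belief* $\hat\pi\in\,]0,1[$ with $q^m(\hat\pi)=\hat q$.

**Assumption** *The numbers $z_0$ and $z_1$ are distinct and non-zero. If there is a confounding belief, it differs from $\tilde\pi$.*

KR make the same exclusions. We do not restrict the sign of $\Delta\beta$, so the states can be relabelled freely.

With $q^*$ denoting the optimal policy, *experimentation* at the belief $\pi$ is

$$D^\Lambda(\pi)=|q^*(\pi)-q^m(\pi)|.$$

A superscript indicates the switching intensity wherever this is needed.

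## 2 The Bellman Equation

We write $z=q-\hat q$ and measure pay-offs net of the revenue at $\hat q$, which is the same in both states. Expected revenue is then $2\ell z-\beta z^2$, where

$$\ell(\pi)=(1-\pi)\beta_0z_0+\pi\beta_1z_1 .$$

The myopic choice is $z=\ell/\beta$, and it yields $m=\ell^2/\beta$. The second derivative $m''$ is a positive multiple of $\beta^{-3}$.

Let $w(\pi)$ be the maximal expected present value of net revenues. Define

$$x=\pi-\tilde\pi,\qquad \tau=\pi^2(1-\pi)^2,\qquad v=rw+\Lambda xw',\qquad s=w''.$$

Up to an additive constant, $rw$ is KR's value function and $v$ their *adjusted value function*.

Until Section 4, we choose the unit of time so that $\Delta\beta^2=2\sigma^2$. This multiplies $r$ and $\Lambda$ by $2\sigma^2/\Delta\beta^2$. The Bellman equation becomes

$$v=\max_{z\in Q-\hat q}\{2\ell z-\beta z^2+z^2\tau s\}.\tag{1}$$

We use the following results of KR.

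**(a)** (Appendices B and C.) The function $w$ is convex and continuously differentiable on $[0,1]$, and $r|w'|$ is bounded independently of $r$ and $\Lambda$. The derivative $w'$ is locally Lipschitz on $]0,1[$, and (1) holds almost everywhere. Moreover, $v\ge m$, with equality at 0 and 1.

**(b)** (Sections 3.4 and 3.5.) At interior beliefs with $v>0$,

$$\tau s=\min_{z\in Q-\hat q,\ z\ne0}\frac{v-2\ell z+\beta z^2}{z^2},\tag{2}$$

and the optimal choice $z^*$ is a minimiser. When $v/\ell$ is feasible, this gives

$$z^*=\frac v\ell,\qquad s=\frac{\beta-\ell^2/v}{\tau},\qquad D=\frac{v-m}{|\ell|}.\tag{3}$$

**(c)** (Theorem 5.1.) If $z_0z_1>0$, then (3) holds on all of $]0,1[$, where $v$ is analytic, strictly convex and greater than $m$. Differentiating the definition of $v$ twice gives

$$v''=rs+\Lambda(2s+xs').\tag{4}$$

**(d)** (Corollary 4.2, Propositions 4.1 and 4.5.) If $z_0z_1<0$ and $\Lambda=0$, there is a critical rate $r^*>0$ such that $v(\hat\pi)>0$ for $r<r^*$ and $v(\hat\pi)=0$ for $r\ge r^*$. In the first case, $z^*$ is bounded away from zero and continuous except for one jump.

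## 3 Switching Intensity and Experimentation

**Theorem 3.1** *Fix the demand curves, $Q$, $\tilde\pi$ and $\sigma$, subject to the assumptions of Section 1. Consider the conditions*

$$\frac12\le\frac{z_0}{z_1}\le2,\qquad\max\{\beta_0,\beta_1\}\le3\beta(\tilde\pi).\tag{5}$$

*(i) If both hold, then $D^\Lambda(\pi)$ is strictly decreasing in $\Lambda\ge0$ for every $r>0$ and every $\pi\in\,]0,1[$.*

*(ii) If either fails, then there is an open interval of discount rates, and for each of these rates an open interval of beliefs, such that at each of these beliefs $D^\Lambda(\pi)>D^0(\pi)$ for all sufficiently small $\Lambda>0$.*

PROOF: Part (i) is Proposition 3.1 below. If $z_0z_1<0$, part (ii) is Proposition 3.3. In the remaining cases of (ii), we can label the states so that $z_0/z_1>2$ or $\beta_1>3\beta(\tilde\pi)$. Proposition 3.2 then applies, in the first case for $r$ slightly above $6z_1^2$, and in the second for all large $r$. ■

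At the beliefs we construct for (ii), the optimal quantity is unique and $D^\Lambda(\pi)\to D^0(\pi)$ as $\Lambda\to0$. So monotonicity also fails between two strictly positive intensities.

The second condition in (5) is automatic for $\frac13\le\tilde\pi\le\frac23$. For such invariant beliefs, the ratio $z_0/z_1$ alone decides the matter.

### 3.1 When Switching Discourages Experimentation

Let $z_0z_1>0$ in this subsection. For a positive function $f$, put $S_f=(\beta-\ell^2/f)/\tau$. This is strictly increasing in the value of $f$, and $S_v=s$.

Let $0<b\le1$. A positive continuous function $f$ on $[0,b]$ is a *supersolution* if, on $]0,b[$, it is continuously differentiable, piecewise smooth and satisfies

$$f''\le rS_f+\Lambda(2S_f+xS_f').$$

**Lemma 3.1** *If a supersolution satisfies $f\ge v$ at $0$ and at $b$, then $f\ge v$ on $[0,b]$.*

PROOF: Suppose that $]\pi_1,\pi_2[$ is a component of the set $\{v>f\}$. On it, the function

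$$\Phi=(v-f)'-\Lambda x(s-S_f)$$

satisfies $\Phi'\ge(r+\Lambda)(s-S_f)>0$.

Near $\pi_1$, the term $-\Lambda x(s-S_f)$ tends to zero if $\pi_1>0$, and is non-negative if $\pi_1=0$. As $(v-f)'>0$ at points arbitrarily close to $\pi_1$, we have $\Phi(\pi_1+)\ge0$. In the same way, $\Phi(\pi_2-)\le0$. This contradicts $\Phi'>0$. ■

The next lemma is where the constants two and three are used. Its proof is in Appendix A.

**Lemma 3.2** *Assume (5). Let $\tilde\pi<b\le1$ and $\omega>0$, and put*

$$\phi=\frac{\ell^2}{\beta-\omega\tau/x^2}.\tag{6}$$

*Suppose that the denominator is positive at $b$, and that $\phi''(b)\le r\omega/(b-\tilde\pi)^2$. Then there is a function $f$ on $[0,b]$ which is a supersolution for every $\Lambda\ge0$ and satisfies $f(0)=m(0)$, $f(b)=\phi(b)$ and $x^2S_f\le\omega$ on $]\tilde\pi,b[$.*

**Proposition 3.1** *Assume (5), and let $r>0$. Then $2s+xs'\ge0$ on $]0,1[$ for every $\Lambda\ge0$, and $D^\Lambda(\pi)$ is strictly decreasing in $\Lambda$ for every $\pi\in\,]0,1[$.*

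PROOF: Put $W=x^2s$, so that $2s+xs'=W'/x$. The conditions (5) are symmetric in the two states. For the first statement, it is therefore enough to show that $W'\ge0$ on $]\tilde\pi,1[$.

Suppose $W'(\pi_0)<0$ for some $\pi_0>\tilde\pi$. Let $b\le1$ be the largest number such that $W'<0$ on $]\pi_0,b[$. Put $\omega=W(b-)\ge0$, and define $\phi$ by (6). By (3),

$$v=\frac{\ell^2}{\beta-W\tau/x^2}>\phi\quad\text{on }]\pi_0,b[.$$

Moreover, $v-\phi=o(b-\pi)$. For $b<1$ this holds because $W'(b)=0$. For $b=1$ it holds because $W$ is bounded and $\tau=O((1-\pi)^2)$.

A positive concave function cannot be $o(b-\pi)$. Hence $v''\ge\phi''$ at points arbitrarily close to $b$. On the other hand, (4) gives $v''\le rW/x^2$ on $]\pi_0,b[$. It follows that $\phi''(b)\le r\omega/(b-\tilde\pi)^2$. This forces $\omega>0$, since otherwise $\phi=m$ and $m''>0$.

Take $f$ from Lemma 3.2. It agrees with $v$ at 0 and at $b$, so $v\le f$ by Lemma 3.1. Thus $W\le x^2S_f\le\omega$ on $]\pi_0,b[$. But $W$ decreases strictly to $\omega$ there, a contradiction.

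Now let $\Lambda'>\Lambda$. By what we have just shown, $v^\Lambda$ is a supersolution for the intensity $\Lambda'$. So $d=v^\Lambda-v^{\Lambda'}\ge0$. Since

$$s^\Lambda-s^{\Lambda'}=\frac{\ell^2d}{\tau v^\Lambda v^{\Lambda'}},$$

the function $d$ satisfies a linear inequality $d''\le c_1d'+c_0d$ with locally bounded coefficients. By the strong maximum principle, either $d>0$ on $]0,1[$ or $d\equiv0$. In the latter case, (4) would give $2s+xs'\equiv0$, whereas $s(\tilde\pi)>0$. The second statement now follows from (3). ■

### 3.2 Slow Switching

To obtain counterexamples, we perturb the problem with an unchanging state. Suppose that $v^0>0$ on $[0,1]$. This holds when there is no confounding belief, and otherwise for $r<r^*$.

Under the optimal policy for $\Lambda=0$, the belief $\pi_t$ is a martingale with generator $a\,d^2/d\pi^2$, where $a=\tau(z^*)^2$. For this process, define

$$g=x\,(w^0)',\qquad\Omega(\pi)=\mathrm E_\pi\int_0^\infty re^{-rt}g(\pi_t)\,dt .$$

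The function $\Omega$ is continuous on $[0,1]$ and equals $g$ at the endpoints. By standard theory for one-dimensional diffusions, it is continuously differentiable in the interior and, wherever $a$ is continuous, solves

$$a\,\Omega''=r(\Omega-g).\tag{7}$$

**Lemma 3.3** *At every $\pi\in\,]0,1[$, we have $v^\Lambda\to v^0$ as $\Lambda\to0$, and*

$$\liminf_{\Lambda\to0}\frac{v^\Lambda-v^0}{\Lambda}\ge g-\Omega .$$

PROOF: Apply Itô's formula to $w^0$ in the problem with intensity $\Lambda$, once for an arbitrary strategy and once for the policy that is optimal at $\Lambda=0$. This gives $|w^\Lambda-w^0|\le\Lambda\sup|g|/r$. By convexity and (a), the functions $g^\Lambda=x\,(w^\Lambda)'$ converge boundedly to $g$ on $]0,1[$. So $v^\Lambda\to v^0$.

Put $d=(w^\Lambda-w^0)/\Lambda$. Evaluate the maximand in (1) at the choice that is optimal for $\Lambda=0$, and subtract the equation for $\Lambda=0$. We obtain $rd+g^\Lambda\ge ad''$ almost everywhere. Itô's formula for the process $\pi_t$ then yields

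$$rd(\pi)\ge-\mathrm E_\pi\int_0^\infty re^{-rt}g^\Lambda(\pi_t)\,dt .$$

As $(v^\Lambda-v^0)/\Lambda=rd+g^\Lambda$, dominated convergence completes the proof. ■

Our task is thus to find beliefs at which $g>\Omega$ and the formulae (3) apply.

### 3.3 No Confounding Belief

Here the relevant beliefs are close to certainty, and the discount rates can be given explicitly.

**Proposition 3.2** *Let $z_0z_1>0$ and $r>6z_1^2$, and suppose that*

$$(1-\tilde\pi)\left[\frac{\beta_1-\beta_0}{\beta_1}+\frac{\beta_0}{\beta_1}\,\frac{4z_1(z_0-2z_1)}{r-6z_1^2}\right]>\frac23 .\tag{8}$$

*Then at every belief $\pi<1$ sufficiently close to 1, we have $D^\Lambda(\pi)>D^0(\pi)$ for all sufficiently small $\Lambda>0$.*

PROOF: We set $\Lambda=0$ and expand in $\eta=1-\pi$, using the following estimate three times.

Suppose that $c=z_1^2\eta^2(1+o(1))$, that $n>1$ satisfies $n(n-1)z_1^2<r$, and that $f$ is continuous and vanishes at $\eta=0$. If $rf-cf''=O(\eta^n)$, then $f=O(\eta^n)$ and $f'=O(\eta^{n-1})$. Indeed, $r\eta^n-c(\eta^n)''$ exceeds a positive multiple of $\eta^n$ near zero, so the maximum principle bounds $|f|$ by a multiple of $\eta^n$. The equation then gives $f''=O(\eta^{n-2})$, and integration gives the bound on $f'$.

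By (3),

$$rw-cw''=m,\qquad c=\tau v/\beta .$$

The estimate with $n=2$ and $f=w-m/r$ shows that $v=m+O(\eta^2)$. Hence

$$c=\frac{\tau\ell^2}{\beta^2}+O(\eta^4)=z_1^2\eta^2+c_3\eta^3+O(\eta^4),\qquad c_3=2z_1\Big[(z_0-z_1)\frac{\beta_0}{\beta_1}-z_1\Big].$$

Write $m=\sum m_i\eta^i$. As $m''$ is proportional to $\beta^{-3}$, we have $m_2>0$ and $m_3=m_2(\beta_1-\beta_0)/\beta_1$. Define

$$w_0=\frac{m_0}r,\qquad w_1=\frac{m_1}r,\qquad w_2=\frac{m_2}{r-2z_1^2},\qquad w_3=\frac{m_3+2c_3w_2}{r-6z_1^2}.$$

Then $w_2>0$, and $w_3/w_2$ equals the expression in square brackets in (8). The cubic $\sum_{i\le3}w_i\eta^i$ solves the equation for $w$ up to an error $O(\eta^4)$.

Choose $n\in\,]3,4]$ with $n(n-1)z_1^2<r$, and apply the estimate to the difference between $w$ and this cubic. We find

$$g=g_0+g_1\eta+g_2\eta^2+O(\eta^{n-1}),\qquad g_2=2w_2-3(1-\tilde\pi)w_3 .$$

Condition (8) says precisely that $g_2<0$.

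Finally, $a=z_1^2\eta^2+O(\eta^3)$. By (7), the estimate with exponent $n-1$ applies to the difference between $\Omega$ and $g_0+g_1\eta+rg_2\eta^2/(r-2z_1^2)$. Therefore

$$g-\Omega=-\frac{2z_1^2g_2}{r-2z_1^2}\,\eta^2+o(\eta^2),$$

which is positive for small $\eta$. The result follows from Lemma 3.3 and (3). ■

For an example, take the demand curves $p=10-q$ and $p=12-2q$, with $\tilde\pi=\frac12$ and $\sigma=5$. They cross at $\hat q=2$, and the full-information quantities are 5 and 3. Condition (8) holds for normalised discount rates between 6 and 8.4. In the original unit of time, the conjecture thus fails for all $r$ strictly between $0.12$ and $0.168$.

The two terms in (8) reflect different mechanisms. The first remains when the monopolist is very impatient. Mean reversion reduces the variance of any update, but the curvature of the myopic pay-off grows like $\beta^{-3}$ as the belief moves towards flatter demand. The balance is given by

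$$(x^2\beta^{-3})'=x\,\beta^{-4}\,[3\beta(\tilde\pi)-\beta],$$

which explains the constant three.

The second term arises because doubt about state 1 moves the quantity itself. When $z_0/z_1>2$, a little doubt makes prices so much more informative that the curvature of the value function can rise steeply as the belief leaves certainty. Switching creates just this kind of doubt.

### 3.4 A Confounding Belief

With a confounding belief, no further condition on the demand curves is needed.

**Proposition 3.3** *Let $z_0z_1<0$. For every $r<r^*$ sufficiently close to $r^*$, there is an open interval of beliefs at each of which $D^\Lambda(\pi)>D^0(\pi)$ for all sufficiently small $\Lambda>0$.*

PROOF: Appendix B shows that for such $r$ there is a belief at which $g>\Omega$ and $v^0/\ell$ lies in the interior of $Q-\hat q$. Both properties extend to nearby beliefs by continuity. At each of them, Lemma 3.3 shows that for small $\Lambda>0$ we have $v^\Lambda>v^0$, while $v^\Lambda/\ell$ remains feasible. Now apply (3). ■

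The curves in KR's figures have $z_0=6$ and $z_1=-4$, so the proposition applies to them. It concerns small intensities and discount rates just below $r^*$, and does not conflict with computations made at other parameter values.

## 4 The Size of the Effect

The counterexamples so far involve small changes in $\Lambda$. We now compare two monopolists whose parameters may be far apart.

**Theorem 4.1** *Let $r_1,\Lambda_1,r_2,\Lambda_2$ be positive numbers with*

$$\frac{r_2}{\Lambda_2}<\min\Big\{1,\frac{r_1}{\Lambda_1}\Big\},$$

*and let $c$ and $N$ be positive. Then there are linear demand curves without a confounding belief, an invariant belief $\tilde\pi$ and a noise level $\sigma$ with the following property. At the belief $\frac12$, a monopolist with parameters $(r_2,\Lambda_2,c\sigma)$ experiments more than $N$ times as much as one with parameters $(r_1,\Lambda_1,\sigma)$.*

PROOF: For $0<\epsilon<\frac14$, take $\alpha_0=\alpha_1=1$, $\beta_0=\epsilon$, $\beta_1=1+\epsilon$ and $\tilde\pi=\epsilon$. Then $\hat q=0$ and $z_0,z_1>0$.

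We keep the original unit of time. In (1) and (3), $\tau$ is then replaced by $\iota\tau$ with $\iota=1/(2\sigma^2)$, and (4) is unchanged. In particular, $D=\iota\tau sv/(\beta\ell)$. With $j=r/\Lambda$, equation (4) reads $\Lambda(x^{j+2}s)'=x^{j+1}v''$ for $x>0$. Hence

$$s(\pi)=\frac1\Lambda\int_0^1\xi^{j+1}v''(\tilde\pi+\xi x)\,d\xi .\tag{9}$$

Fix $\epsilon$ and let $\sigma\to\infty$. The smooth convex function

$$\underline w(\pi)=\int_0^\infty e^{-rt}m(\tilde\pi+e^{-\Lambda t}x)\,dt$$

solves $r\underline w+\Lambda x\underline w'=m$. Itô's formula gives $\underline w\le w\le\underline w+O(\iota)$, the lower bound coming from the myopic policy. By convexity of $w$, its derivative converges as well, so $v\to m$ on $]0,1[$. By convexity of $v$, we also have $v'\to m'$ locally uniformly. Integration by parts now shows that, in the limit, $v''$ can be replaced by $m''$ in (9).

Since $m''$ is proportional to $\beta^{-3}$, the ratio of the two monopolists' experimentation at $\pi=\frac12$ tends to

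$$\frac{\Lambda_1}{c^2\Lambda_2}\,\frac{I(r_2/\Lambda_2)}{I(r_1/\Lambda_1)},\qquad I(j)=\int_0^1\frac{\xi^{j+1}\,d\xi}{[2\epsilon+(\frac12-\epsilon)\xi]^3}.$$

As $\epsilon\to0$, $I(j)$ is of exact order $\epsilon^{j-1}$ for $j<1$, of order $\log(1/\epsilon)$ for $j=1$, and of order 1 for $j>1$. The limiting ratio therefore exceeds $N$ for small $\epsilon$. Fix such an $\epsilon$, and then take $\sigma$ large. ■

With $r_1=r_2$ and $c=1$, the theorem covers any increase in a positive switching intensity that ends above the discount rate. It also allows the second monopolist to have a much higher discount rate and much more noise, provided that his switching intensity is high enough. The comparison is a relative one: with the large noise used in the proof, both deviations are small.

## 5 Conclusion

We have found the demand curves and invariant beliefs for which KR's comparative statics result on the switching intensity extends to all positive discount rates. Within the bounds (5) it extends in full, to every belief, intensity and noise level. Outside them, slow switching increases experimentation at some discount rates and beliefs. Neither of the constants two and three can be improved.

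Our results compare policies at a given belief. They do not address average experimentation along sample paths. Nor do they decide whether, at a fixed positive discount rate, a rise in the switching intensity can take the monopolist from KR's moderate regime into their extreme one. That question concerns the adjusted value at the confounding belief alone, and we leave it open.

# Appendix

## A Construction of a Supersolution

We prove Lemma 3.2. It is enough to construct a continuously differentiable, piecewise smooth $f$ with the stated end values such that

- $f''\le rS_f$;
- $x^2S_f$ is non-increasing on $]0,\tilde\pi]$, non-decreasing on $[\tilde\pi,b[$, and tends to $\omega$ at $b$.

Indeed, the second property gives $2S_f+xS_f'\ge0$, so $f$ is a supersolution for every $\Lambda$.

### A.1 A Change of Variable

Let $\theta=(1-\pi)\beta_0/\beta(\pi)$, which falls from 1 to 0 as $\pi$ rises from 0 to 1. Dots denote derivatives with respect to $\theta$. Let $\theta_b<\tilde\theta$ correspond to $b$ and $\tilde\pi$, and put

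$$\delta=\frac{z_0}{z_1}-1,\qquad\mu=\frac{\beta_1}{\beta_0}-1,\qquad Z=1+\delta\theta .$$

Then $\beta=\beta_1/(1+\mu\theta)$ and $\ell=z_1\beta Z$. We have $\delta\ne0$ and $\mu>-1$, and (5) gives

$$-\tfrac12\le\delta\le1,\qquad\mu\tilde\theta\le2 .$$

Represent a function $f$ as $f=z_1^2\beta V(\theta)$, and associate with the curve $V$ the functions

$$H=1-\frac{Z^2}V,\qquad\zeta=\frac Z{1-H},\qquad\rho=\frac{\theta^2(1-\theta)^2\ddot V}H .$$

We have $f''=z_1^2(\beta_0\beta_1)^2\beta^{-3}\ddot V$, $S_f=\beta H/\tau$ and $\tau=\beta^4\theta^2(1-\theta)^2/(\beta_0\beta_1)^2$. Also, $x$ is a constant multiple of $\beta\cdot(\tilde\theta-\theta)$. Therefore

$$\frac{f''}{S_f}=z_1^2\rho,\qquad x^2S_f=\text{const}\cdot\frac HK,\qquad K=\frac{\theta^2(1-\theta)^2}{(\tilde\theta-\theta)^2(1+\mu\theta)}.\tag{A.1}$$

Differentiating $V=Z^2/(1-H)$ gives

$$\dot V=2\delta\zeta+\dot H\zeta^2,\qquad(1-H)\dot\zeta=\delta+\dot H\zeta,\qquad\ddot V=2(1-H)\dot\zeta^2+\ddot H\zeta^2.\tag{A.2}$$

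Let $V_0$ represent $\phi$. Its function $H_0$ is a multiple of $K$, and by hypothesis $z_1^2\rho_0(\theta_b)\le r$. We say that a curve *matches* $V_0$ if the two have the same value of $H/\theta^2$ at $\theta_b$. When $\theta_b=0$, values are understood as limits. In that case all smooth matching curves have the same second derivative at $\theta_b$, by (A.2).

### A.2 Removing the Invariant Belief

Put

$$L=1+\min\{\mu,2\}\,\theta,\qquad l=\frac{\dot L}L,\qquad p=\frac1{1-\theta}.$$

Let $V_1$ be the matching curve with $H_1=h\theta^2/L$ for a constant $h>0$, defined as long as $H_1<1$. Note that

$$\frac{\dot H_1}{H_1}=\frac{1+L}{\theta L}\ge1,\qquad\ddot H_1=\frac{2h}{L^3},\qquad\frac{\dot\zeta_1}{\zeta_1}\ge\frac\delta Z\ge-\frac1{2-\theta}.\tag{A.3}$$

We claim that $\ddot V_1\le\ddot V_0$ at $\theta_b$.

Write $K=E\theta^2/L$ on $[0,\tilde\theta[$. With $\tilde p=1/(\tilde\theta-\theta)$ and $l_\mu=\mu/(1+\mu\theta)$,

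$$e:=\dot E/E=2(\tilde p-p)-(l_\mu-l).$$

If $\mu\le2$, then $l_\mu=l$ and $e\ge0$. If $\mu>2$, then $0<l<l_\mu\le2/(\tilde\theta+2\theta)$, so

$$e\ge\frac{6\theta}{(\tilde\theta-\theta)(\tilde\theta+2\theta)}-\frac{6\theta}{(1-\theta)(1+2\theta)}\ge0 .$$

In both cases,

$$\dot e=2(\tilde p^2-p^2)+l_\mu^2-l^2\ge4(\tilde p-p)\ge2e.$$

Thus $\dot E\ge0$ and $\ddot E\ge2\dot E$.

We may assume $\theta_b>0$. As $H_0=H_1E/E(\theta_b)$, equations (A.2) and (A.3) give, at $\theta_b$,

$$\ddot V_0-\ddot V_1\ge\frac{H_1\zeta_1^2}E\left[\ddot E+2\dot E\Big(\frac{\dot H_1}{H_1}+\frac{2\dot\zeta_1}{\zeta_1}\Big)\right]\ge\frac{H_1\zeta_1^2}E\,[\ddot E-2\dot E]\ge0 .$$

This proves the claim.

### A.3 Completing a Curve by a Chord

In A.4 and A.5 we find a smooth matching curve $V$, defined up to $\theta=1$ or until it tends to infinity, with three properties:

1. $\ddot V\le\ddot V_1$ at $\theta_b$.
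2. $H$ is increasing, and $HL/\theta^2$ is non-increasing.
3. $\dot\rho\le0$ at every $\theta\in\,]\theta_b,1[$ at which

$$V+(1-\theta)\dot V\le Z(1)^2.\tag{A.4}$$

We first show that this suffices.

Let $\theta_a\ge\theta_b$ be the first point at which $V+(1-\theta)\dot V\ge Z(1)^2$. There is such a point below 1. Otherwise $[V-Z(1)^2]/(1-\theta)$ would be decreasing, so $V$ would stay bounded with $\limsup_{\theta\to1}V\le Z(1)^2$. This is impossible because $H$ is positive and increasing. Also $\theta_a>0$, because $1+2\delta<Z(1)^2$.

On $[\theta_a,1]$, replace $V$ by the chord from $(\theta_a,V(\theta_a))$ to $(1,Z(1)^2)$. Its slope is at most $\dot V(\theta_a)$, with equality if $\theta_a>\theta_b$. The resulting curve is therefore continuously differentiable. It has the required end values.

By properties 1 and 3 and by A.2, we have $z_1^2\rho\le r$ up to $\theta_a$. On the chord, $\rho=0$. So $f''\le rS_f$ by (A.1).

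On the chord, $H=1-Z^2/V$ is concave, and positive except that $H(1)=0$. Hence $H/(1-\theta)$ is non-decreasing there. Next, $G=\theta^2/L$ is convex, so $\dot HG-H\dot G$ is non-increasing on the chord. It is non-positive at $\theta_a$, by property 2 and the bound on the slope. Together with property 2, this shows that on the whole curve $H/(1-\theta)$ is non-decreasing and $HL/\theta^2$ is non-increasing.

For $\theta<\tilde\theta$, it follows that $H/K=HL/(\theta^2E)$ is non-increasing. For $\theta>\tilde\theta$,

$$\frac HK=\frac H{1-\theta}\cdot\frac{1+\mu\theta}{1-\theta}\cdot\Big(1-\frac{\tilde\theta}\theta\Big)^2$$

is a product of positive non-decreasing functions. By (A.1) and the matching condition, $x^2S_f$ behaves as required.

### A.4 The Case $-\frac12\le\delta<0$

Take $V=V_1$. Properties 1 and 2 are immediate. For property 3, assume (A.4) and put

$$J=H+(1-\theta)\dot H,\qquad y=1-Z(1)/\zeta .$$

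By (A.2), the left-hand side of (A.4) equals $2Z(1)\zeta-(1-J)\zeta^2$. So (A.4) says that $J\le y^2$.

The curve $V$ is convex with $V(0)=1$. Its tangent at $\theta$ is therefore at most $1=Z(0)$ at 0. By (A.4), the tangent is at most $Z(1)^2\le Z(1)$ at 1. Hence $V\le Z$, that is, $\zeta\le1$. As $\zeta\ge Z\ge Z(1)\ge\frac12$, we obtain $0\le y\le\frac12$. Consequently,

$$J\le\tfrac14,\qquad(1-\theta)(1-H)\dot\zeta=\zeta\,(J-y)\le0 .$$

Now $\rho=(1-\theta)^2L\ddot V/h$, so $\dot\rho$ has the sign of $\dddot V-(2p-l)\ddot V$. From (A.2),

$$\dddot V=6\dot H\dot\zeta^2+6\ddot H\zeta\dot\zeta+\dddot H\zeta^2,$$

and $\dddot H=-3l\ddot H$. Thus $\dot\rho$ has the sign of

$$6\dot\zeta(\dot H\dot\zeta+\ddot H\zeta)-2(2p-l)(1-H)\dot\zeta^2-2(p+l)\ddot H\zeta^2 .$$

The last two terms are non-positive because $-p<l\le2\le2p$.

If $\theta\le\frac12$, then $\dot H/\ddot H=\theta L(1+L)/2\le\frac32$, and $-\frac23\le\dot\zeta/\zeta\le0$ by (A.3). So the first term is non-positive too.

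If $\theta\ge\frac12$, then $l\le1\le p$, and $J\le\frac14$ gives

$$3\dot H\le3p(\tfrac14-H)\le(2p-l)(1-H).$$

The second term therefore outweighs $6\dot H\dot\zeta^2$, while $6\ddot H\zeta\dot\zeta\le0$. This proves property 3.

### A.5 The Case $0<\delta\le1$

Take

$$V=Z^2+\delta^2Y,\qquad Y=\frac{T\theta^2}M,\qquad M=1+\gamma\theta .$$

Given $\gamma$, the matching condition determines $T>0$, and $T$ is non-decreasing in $\gamma$. We choose $\gamma=2-2\delta$ if this yields $T\le2$. Otherwise we choose $\gamma=2$, and then $T>2$. Put $N=1+2\theta$, and note that $L$, $M$ and $Z$ are all at most $N$.

*Property 1.* We may assume $\theta_b>0$. Write $V_1=Z^2+\delta^2Y_1$. Then $\delta^2Y_1$ is the product of the positive, increasing and convex functions $Z^2$, $H_1$ and $1/(1-H_1)$. By (A.3),

$$\frac{\theta^2\ddot Y_1}{2Y_1}\ge\frac1{L^2}+\frac{2\delta\theta(1+L)}{ZL}\ge\frac{1+2\delta\theta(1+N)}{N^2}.$$

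Since $M\ge1$ and $0\le N-M\le2\delta\theta$,

$$\frac{N^2}{M^2}=1+\frac{(N-M)(N+M)}{M^2}\le1+2\delta\theta(1+N).$$

Hence $\theta^2\ddot Y_1/2Y_1\ge1/M^2=\theta^2\ddot Y/2Y$. As $Y=Y_1$ at $\theta_b$, property 1 follows.

*Property 2.* The logarithmic derivative of $Y/Z^2$ is $2/(\theta Z)-\gamma/M$, which is positive because $Z\le2$. So $H$ is increasing and $\dot V/V\ge2\delta/Z$. The function $HL/\theta^2$ is proportional to $L/(MV)$, whose logarithmic derivative is at most

$$\frac2N-\frac\gamma M-\frac{2\delta}Z\le\frac{2-\gamma-2\delta}N\le0 .$$

*Property 3.* Here $\rho=2V(1-\theta)^2(M/T+M^{-2})$, so

$$\frac{\dot\rho}\rho=\frac{\dot V}V-\frac2{1-\theta}+\frac\gamma M\,\frac{M^3-2T}{M^3+T}.\tag{A.5}$$

Suppose first that $\gamma=2-2\delta$ and $T\le2$. Then $\dot Y\le4\theta$, and

$$\frac{\dot V}V\le\frac{2\delta Z+4\delta^2\theta}{Z^2}\le2\delta+2\theta .$$

The last term in (A.5) is at most $\gamma$. So $\dot\rho/\rho\le2+2\theta-2/(1-\theta)\le0$.

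Suppose next that $\gamma=2$ and $T>2$. From (A.4) and $V\ge Z^2$,

$$\frac{\dot V}V\le\frac{Z(1)^2-Z^2}{(1-\theta)Z^2}=\frac\delta Z\cdot\frac{Z(1)+Z}Z\le\frac3{1+\theta}.$$

Moreover,

$$\frac{M^3-2T}{M^3+T}\le\frac{M^3-4}{M^3+2}\le2M-3=4\theta-1,$$

where the second inequality is equivalent to $(M-1)^3(M+1)\ge0$. Therefore

$$\frac{\dot\rho}\rho\le\frac3{1+\theta}-\frac2{1-\theta}+\frac{8\theta-2}{1+2\theta}=-\frac{1-5\theta+8\theta^2+8\theta^3}{(1-\theta^2)(1+2\theta)}.$$

This is negative, as $1-5\theta+8\theta^2$ has no real root. The proof of Lemma 3.2 is complete. ■

## B The Value Function near the Critical Discount Rate

Let $z_0z_1<0$ and $\Lambda=0$. Label the states so that $\hat x=\hat\pi-\tilde\pi>0$.

**Lemma B.1** *For every $r<r^*$ sufficiently close to $r^*$, there is a belief at which $g>\Omega$ and $v/\ell$ lies in the interior of $Q-\hat q$.*

PROOF: It suffices to show that every sequence $r\uparrow r^*$ has a subsequence along which such beliefs exist. Below, $c$ and $C$ denote positive constants that do not depend on the term of the sequence.

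*Step 1: Rescaling the value function.* Put $\epsilon=\sqrt{w(\hat\pi)}$. The value $rw(\hat\pi)$ is continuous in $r$, because revenues are bounded and the density $re^{-rt}$ depends continuously on $r$ in $L^1$. By (d), therefore, $\epsilon>0$ and $\epsilon\to0$.

The minimand in (2) equals $\beta-\ell^2/v+v(1/z-\ell/v)^2$. Since $\hat q$ is interior to $Q$, the feasible values of $1/z$ form the complement of a bounded interval. Hence, uniformly,

$$\frac1{z^*}=\frac\ell v+O(1),\qquad\tau w''=\beta-\frac{\ell^2}v+O(v).\tag{B.1}$$

In particular, $0\le w''\le C$ on a fixed neighbourhood of $\hat\pi$. As $w(\hat\pi\pm\epsilon)\ge0$, Taylor's formula gives $|w'(\hat\pi)|\le C\epsilon$. Together with (a), this shows that $|w'(\pi)|\le C(\epsilon+|\pi-\hat\pi|)$ on $[0,1]$.

Define $U_\epsilon(y)=\epsilon^{-2}w(\hat\pi+\epsilon y)$. Then

$$U_\epsilon(0)=1,\qquad|U_\epsilon'|\le C(1+|y|),\qquad U_\epsilon\ge cy^2,$$

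the last inequality because $v\ge m$. Along a subsequence, $U_\epsilon$ and $U_\epsilon'$ converge locally uniformly to a positive convex function $U$ on $\mathbb R$ and to its derivative. By (B.1),

$$U''=A-\frac{By^2}U,\qquad A=\frac{\beta(\hat\pi)}{\tau(\hat\pi)},\qquad B=\frac{(\ell')^2}{r^*\tau(\hat\pi)}.\tag{B.2}$$

Also by (B.1), the functions $\kappa_\epsilon(y)=r\epsilon^2/a(\hat\pi+\epsilon y)$ converge locally uniformly to $\kappa=By^2/U^2$.

*Step 2: Rescaling $\Omega$.* Let $g_\epsilon(y)$ and $\Omega_\epsilon(y)$ be the values of $g$ and $\Omega$ at $\hat\pi+\epsilon y$, divided by $\epsilon\hat x$. Then $|g_\epsilon|\le C(1+|y|)$, and $g_\epsilon\to U'$ locally uniformly. By (7),

$$\Omega_\epsilon''=\kappa_\epsilon(\Omega_\epsilon-g_\epsilon).$$

Choose a smooth function $\varphi$ with $1+|y|\le\varphi\le C(1+|y|)$ whose second derivative vanishes outside $1\le|y|\le2$. On that set, $\kappa_\epsilon\ge c$ for small $\epsilon$. The rescaled belief $y_t$ has generator $(r/\kappa_\epsilon)\,d^2/dy^2$, so Itô's formula gives $\mathrm E\,\varphi(y_t)\le\varphi(y_0)+Ct$. It follows that $|\Omega_\epsilon|\le C(1+|y|)$.

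Along a further subsequence, $\Omega_\epsilon$ therefore converges locally uniformly to a function $\Omega_0$ of at most linear growth. With $F=\Omega_0-U'$, this function solves $\Omega_0''=\kappa F$.

Suppose that $F$ is negative somewhere. Then $F(y)<0$ for some $y\ne0$. At the belief $\hat\pi+\epsilon y$, we have $g>\Omega$ for small $\epsilon$, and $v/\ell=O(\epsilon)$ is interior to $Q-\hat q$. So it only remains to show that $F$ cannot be non-negative on all of $\mathbb R$.

*Step 3: Behaviour at infinity.* Put $\chi=2U-yU'$. Then $\chi(0)=2$ and $\chi=O(y^2)$ at infinity. Differentiating (B.2) gives

$$U'''=-\frac{\kappa\chi}y,\qquad\chi''=\kappa\chi,\qquad F''=\kappa\Big(F+\frac\chi y\Big).\tag{B.3}$$

As $\kappa\ge0$, the function $\chi$ has at most one zero. The bounded function $U''$ is therefore monotone near each of $\pm\infty$, and has limits $h_\pm$ there. These are positive because $U\ge cy^2$. By (B.2),

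$$h_\pm(A-h_\pm)=2B,\qquad\lim_{y\to\pm\infty}y^2\kappa=\frac{2(A-h_\pm)}{h_\pm}>0.\tag{B.4}$$

*Step 4: A contradiction.* Assume $F\ge0$. Then $\Omega_0$ is convex with linear growth, so

$$\int_{\mathbb R}\kappa F=\Omega_0'(+\infty)-\Omega_0'(-\infty)<\infty .$$

The derivative $F'=\Omega_0'-U''$ has limits at $\pm\infty$. Both are zero, since otherwise the integral would diverge by (B.4). Thus $h_+-h_-=\int\kappa F$. By (B.3), $F$ is not identically zero, so $h_-<h_+$.

These two numbers are then the two roots of the quadratic in (B.4). Hence $h_-<A/2$, and $y^2\kappa$ tends to a limit greater than 2 as $y\to-\infty$.

If $\chi'(0)\le0$, then on $y<0$ the function $\chi$ is positive and increasing in $|y|$. Choose $n>2$ such that $y^2\kappa\ge n(n-1)$ for all sufficiently negative $y$. Comparison with the Euler equation $y^2\chi''=n(n-1)\chi$ gives $\chi\ge c|y|^n$ there. This contradicts $\chi=O(y^2)$.

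So $\chi'(0)>0$, and $\chi\ge\chi'(0)\,y$ for $y>0$. By (B.3) and (B.4), $F''\ge c/y^2$ for large $y$. As $F'(+\infty)=0$, this gives $F'\le-c/y$. Hence $F\to-\infty$, which contradicts $F\ge0$. ■
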